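# Optimal Acceleration of a Cyclic CQ Method with m Constraints Needs Exactly m − 1 Inertial Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many inertial steps a cyclic method for consistent multiple-set split feasibility problems needs in order to reach the optimal rate. The method visits $m\ge2$ constraints in turn and extrapolates from its last $s+1$ iterates before each visit. For fixed $m$, a dimension-free $O(1/t^2)$ bound on the squared residual is attainable if and only if $s\ge m-1$. An explicit method, which uses upper bounds on the operator norms, attains it with convergent iterates. The lower bounds hold for arbitrary inertial coefficients, including adaptive ones. When $m\ge 2s+2$, we construct $m$ lines on which the coefficients have no effect on the iterates, and the order $1/t$ cannot be improved. For constant coefficients, $m\ge3$, and problems with a unique solution and error-bound constant $\kappa$, the linear factor $1-c_m/\kappa$ is attainable when $s\ge m-1$. Otherwise no factor below $1-K_m/\kappa^2$ can be guaranteed for large $\kappa$. In particular, two-step inertia gives optimal acceleration for three constraints but not for four.

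**MSC:** 47J25, 65K05, 90C25, 90C60

**Keywords:** Split feasibility problems; multi-step inertia; cyclic projections; lower bounds

## 1. Introduction

Let $m\ge 2$. Given matrices $A_i$ with $k$ columns and nonempty closed convex sets $\mathcal Q_i$, consider the problem

$$\text{find } x\in\mathbb R^k \text{ such that } A_ix\in\mathcal Q_i,\quad i=1,\dots,m. \tag{1.1}$$

Its solution set $\Omega$ is assumed nonempty. Taking some $A_i$ equal to $I$ gives the split feasibility problem [7] and its multiple-set version. We rescale each pair $(A_i,\mathcal Q_i)$ so that $\|A_i\|\le1$, read constraint indices modulo $m$, and put

$$T_i=I-A_i^T(I-P_{\mathcal Q_i})A_i,\qquad \mathcal R(x)=\max_i\operatorname{dist}(A_ix,\mathcal Q_i).$$

The map $T_i$ is the gradient step of Byrne's CQ algorithm [6]. It is the projection onto $\mathcal Q_i$ when $A_i=I$.

Adamu, Ogwo, Okeke and Zinsou [1] combine the CQ algorithm with two inertial terms, with constant coefficients $\theta\ge0\ge\delta$. For one pair of sets they state an $O(1/t)$ bound on the smallest squared distance between an extrapolated point and the iterate computed from it. Their Algorithm 4 extends the method to several sets $\mathcal C_i$ under intermittent control. When the control is cyclic and the constraints on $Ax$ are vacuous, it is the following scheme with $s=2$, $A_i=I$ and constant coefficients.

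**Algorithm 1. General $s$-step inertial cyclic method**

**Initialization:** Choose $x_0$, put $x_j=x_0$ for $j<0$, and set $t=1$.

**Step 1:** Choose real numbers $\theta_{t,1},\dots,\theta_{t,s}$.

**Step 2:** Compute
$$w_t=x_{t-1}+\sum_{l=1}^s\theta_{t,l}(x_{t-l}-x_{t-l-1}),\qquad x_t=T_tw_t.$$
Increase $t$ by one and return to Step 1.

**Remark 1.1.** Step 1 is unrestricted. The coefficients may depend on the iterates, on the number of iterations planned, and on the problem itself. Thus $w_t$ can be any point of the affine hull of the last $s+1$ iterates.

The second inertial term in [1] is meant to speed up convergence, but the order $1/t$ is available without inertia (Lemma 2.3). We ask whether any choice of coefficients improves this order, and how the answer depends on $s$ and $m$.

The order $1/t^2$ is known for other types of method. One can apply Nesterov's method [15] to the sum of all squared residuals, or, for linear systems, apply polynomial acceleration to forward-and-backward sweeps [4]. For plain cyclic projections onto subspaces, Reich and Zalas [16] obtained the optimal polynomial exponents. Bauschke, Deutsch, Hundal and Park [3] showed that a classical extrapolation, performed once per sweep, need not help with more than two subspaces. Multi-step inertia has been studied for forward-backward splitting [12]. For stationary acceleration of one symmetric linear map, Sarlette [17] showed that memory beyond a single extra slot brings no worst-case gain.

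**Remark 1.2.** The closest result in form that we know is due to Malitsky and Tam [13]. They prove that a frugal resolvent splitting for $m$ monotone operators needs an $(m-1)$-fold lifting, and attain this with a ring-shaped scheme. Their threshold decides whether a correct method exists. Problem (1.1) is already solved with $s=0$, and our threshold decides the speed.

Our contributions are as follows.

- With $s=m-1$, explicit coefficients give $\mathcal R(x_t)^2\le m^3\operatorname{dist}(x_0,\Omega)^2/t^2$ for $t\ge m$, and the iterates converge (Theorem 4.2).
- If $m\ge2s+2$, there are $m$ lines in $\mathbb R^m$ on which all choices of coefficients generate the same sequence. The order $1/t$ is then the best possible (Theorem 5.1).
- If $s+2\le m\le2s+1$, no choice of coefficients has a dimension-free guarantee better than $t^{-2+2/b}$, where $b=\lceil m/(m-s-1)\rceil$ (Theorem 5.4).
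- For constant coefficients, $m\ge3$, and problems with a unique solution and error-bound constant $\kappa$, the same threshold $s=m-1$ separates the linear factors $1-c_m/\kappa$ and $1-K_m/\kappa^2$ (Theorems 4.3 and 5.6).

Section 2 contains the basic inequalities. Section 3 describes the accelerated method and Section 4 analyzes it. Section 5 proves the lower bounds and applies the results to two-step inertia. Section 6 concludes.

## 2. Preliminaries

**Definition 2.1.** For $\kappa\ge1$, problem (1.1) is *$\kappa$-regular* if $\Omega=\{p\}$ and $\|x-p\|\le\kappa\mathcal R(x)$ for all $x$.

**Lemma 2.2.** *Let $\|A\|\le1$, let $\mathcal Q$ be closed and convex, and let $Ap\in\mathcal Q$. Put $T=I-A^T(I-P_{\mathcal Q})A$, $B=I-AA^T$, and*
$$h(w)=\langle r,Br\rangle\ge0,\qquad\text{where } r=(I-P_{\mathcal Q})Aw.$$
*If $x=Tw$, $x'=Tw'$ and $0\le\lambda\le1$, then*

(i) $2\langle w-x,\ (x-p)-\lambda(x'-p)\rangle\ge h(w)-\lambda^2h(w')$;

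(ii) $\operatorname{dist}(Au,\mathcal Q)\le\|(u-p)-\lambda(x'-p)\|+\lambda\sqrt{h(w')}$ *for every $u$.*

*Proof.* We have $0\preceq B\preceq I$, $w-x=A^Tr$, and $P_{\mathcal Q}Aw=Ax-Br$. Define $r'$ from $w'$ in the same way. By convexity,
$$z=(1-\lambda)Ap+\lambda(Ax'-Br')\in\mathcal Q.$$
The projection inequality $\langle r,P_{\mathcal Q}Aw-z\rangle\ge0$ reads
$$\langle w-x,\ (x-p)-\lambda(x'-p)\rangle\ge h(w)-\lambda\langle r,Br'\rangle .$$
Since $2\lambda\langle r,Br'\rangle\le h(w)+\lambda^2h(w')$, this gives (i). For (ii), use
$$Au-z=A[(u-p)-\lambda(x'-p)]+\lambda Br'$$
and $\|Br'\|^2\le h(w')$. ∎

Along Algorithm 1, we write $h_t$ for $h(w_t)$ formed with $(A_t,\mathcal Q_t)$, and put $h_0=0$. The next lemma records the standard Fejér estimates, for comparison.

**Lemma 2.3.** *If all inertial coefficients vanish, then for $N\ge m$,*
$$\min_{t\le N}\mathcal R(x_t)^2\le \frac{2m^2\operatorname{dist}(x_0,\Omega)^2}{N}.$$
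*If the problem is also $\kappa$-regular, then $\|x_t-p\|^2\le\big(1+\frac1{m\kappa^2}\big)^{-1}\|x_{t-m}-p\|^2$ for $t\ge m$.*

*Proof.* Let $p\in\Omega$. Lemma 2.2(i) with $\lambda=0$ gives
$$\|x_t-x_{t-1}\|^2+h_t\le\|x_{t-1}-p\|^2-\|x_t-p\|^2.$$
Let $t\ge m$ and $t-m<j\le t$. Part (ii) with $\lambda=1$ bounds $\operatorname{dist}(A_jx_t,\mathcal Q_j)$ by $\sum_{i=j+1}^t\|x_i-x_{i-1}\|+\sqrt{h_j}$, which has at most $m$ terms. Hence
$$\mathcal R(x_t)^2\le m\big(\|x_{t-m}-p\|^2-\|x_t-p\|^2\big).$$
Summing over the multiples of $m$ up to $N$ proves the first claim. Definition 2.1 gives the second. ∎

## 3. Proposed Method

**Assumption 3.1.** *The number $a$ and the weights $\tau_t$, $t\in\mathbb Z$, follow one of two rules.*

(I) *$a=1$ and $\tau_t=t$.*

(II) *The problem is $\kappa$-regular, and*
$$\rho=1-\frac1{4m^{3/2}\kappa},\qquad \tau_t=\rho^{-t},\qquad a=\frac{1+\rho^m}{\rho+\rho^{m-1}}.$$

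**Algorithm 2. Accelerated cyclic CQ method**

**Initialization:** Choose $x_0$, put $x_j=x_0$ for $j<0$, and set $t=1$.

**Step 1:** Compute
$$w_t=\frac{a\tau_{t-1}x_{t-1}+a\tau_{t-m+1}x_{t-m+1}-\tau_{t-m}x_{t-m}}{\tau_t}. \tag{3.1}$$

**Step 2:** Compute $x_t=T_tw_t$. Increase $t$ by one and return to Step 1.

**Remark 3.2.** Under either rule the coefficients in (3.1) sum to one, so this is Algorithm 1 with $s=m-1$. Under (II) the coefficients are constant.

**Remark 3.3.** Place the last $m$ scaled iterates $\tau_jx_j$ on a ring. For $a=1$, the numerator of (3.1) reflects the oldest one through the midpoint of its two neighbours. This is successive over-relaxation [19] with factor 2, and it preserves the sum of the squared edge lengths. That classical fact underlies the analysis.

## 4. Convergence Analysis

Fix $p\in\Omega$ and put $y_t=\tau_t(x_t-p)$. For $t\ge m-1$ define

$$E_t=\|y_t-y_{t-m+1}\|^2+\sum_{j=t-m+2}^t\|y_j-y_{j-1}\|^2,$$

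$$G_t=E_t+\sum_{j=t-m+1}^t\tau_j^2h_j,\qquad 
\Gamma_t=G_t+(a-1)\Big(E_t-2\sum_{j=t-m+1}^t\|y_j\|^2\Big).$$

**Lemma 4.1.** *For Algorithm 2 under Assumption 3.1, $\Gamma_t\le\Gamma_{t-1}$ for $t\ge m+1$. Under rule (I) this also holds for $t=m$. Moreover, for $t\ge m$ and $t-m<j\le t$,*
$$\tau_t\mathcal R(x_t)\le\sqrt{mG_t},\qquad \|y_t-y_j\|\le\sqrt{mG_t}. \tag{4.1}$$

*Proof.* The ring defining $E_t$ arises from the previous ring by replacing $y_{t-m}$ with $y_t$. The neighbours of this vertex are $y_{t-1}$ and $y_{t-m+1}$, counted twice if $m=2$. Thus
$$E_t-E_{t-1}=2\langle y_t-y_{t-m},\ y_t+y_{t-m}-y_{t-1}-y_{t-m+1}\rangle.$$
By (3.1), $\tau_t(w_t-p)=ay_{t-1}+ay_{t-m+1}-y_{t-m}$. With $\lambda=\tau_{t-m}/\tau_t\in[0,1]$, it follows that

$$\begin{aligned}
\Gamma_t-\Gamma_{t-1}&=2\langle y_t-y_{t-m},\ y_t+y_{t-m}-ay_{t-1}-ay_{t-m+1}\rangle+\tau_t^2h_t-\tau_{t-m}^2h_{t-m}\\
&=\tau_t^2\Big[-2\langle (x_t-p)-\lambda(x_{t-m}-p),\ w_t-x_t\rangle+h_t-\lambda^2h_{t-m}\Big].
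\end{aligned}$$

For $t>m$, the points $x_t$ and $x_{t-m}$ are outputs of the same map, so Lemma 2.2(i) makes the bracket nonpositive. For $t=m$ under (I), we have $\lambda=0$ and the lemma still applies.

Next, Lemma 2.2(ii) with $\lambda=\tau_j/\tau_t$ gives
$$\tau_t\operatorname{dist}(A_jx_t,\mathcal Q_j)\le\|y_t-y_j\|+\tau_j\sqrt{h_j}\le\sum_{i=j+1}^t\|y_i-y_{i-1}\|+\tau_j\sqrt{h_j}.$$
The right side has at most $m$ terms, and their squares all occur in $G_t$. This proves (4.1). ∎

**Theorem 4.2.** *Let $\{x_t\}$ be generated by Algorithm 2 under rule (I). Then $\{x_t\}$ converges to a point of $\Omega$, and for every $t\ge m$,*
$$\mathcal R(x_t)^2\le\frac{m^3\operatorname{dist}(x_0,\Omega)^2}{t^2},\qquad \|x_t-w_t\|^2\le\frac{4m^2\operatorname{dist}(x_0,\Omega)^2}{t^2}.$$

*Proof.* Put $D=\|x_0-p\|$. Here $\Gamma_t=G_t$ and $y_0=0$. For $1\le t\le m-1$ we have $t(w_t-p)=y_{t-1}+x_0-p$. Lemma 2.2(i) with $\lambda=0$ gives
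$$2\langle y_{t-1}+x_0-p-y_t,\ y_t\rangle\ge t^2h_t\ge0 .$$
This implies $\|y_t\|\le\|y_{t-1}\|+D$, so $\|y_t\|\le tD$ in this range. Rearranging the same inequality then gives
$$\|y_t\|^2-\|y_{t-1}\|^2+\|y_t-y_{t-1}\|^2+t^2h_t\le2tD^2 .$$
Summing over $t=1,\dots,m-1$ and applying Lemma 4.1, we obtain
$$G_t\le G_{m-1}\le m(m-1)D^2\qquad(t\ge m-1). \tag{4.2}$$
Take $p=P_\Omega x_0$. The first estimate follows from (4.1). The second follows from
$$t\|x_t-w_t\|\le\|y_t-y_{t-1}\|+\|y_{t-m+1}-y_{t-m}\|\le\sqrt{G_t}+\sqrt{G_{t-1}}.$$

By the Cauchy–Schwarz inequality, $E_t\ge\frac m{m-1}\|y_t-y_{t-m+1}\|^2$. So (4.2) gives $\|y_t-y_{t-m+1}\|\le(m-1)D$, and induction yields $\|y_t\|\le tD$ for all $t\ge0$. Hence $\{x_t\}$ is bounded. Its cluster points lie in $\Omega$, because $\mathcal R$ is continuous.

To show that the cluster point is unique, we compare two energies, as in the proofs of point convergence of Nesterov's method [5, 9]. Let $p,p'$ be cluster points. The sequences $G_t(p)$ and $G_t(p')$ are nonnegative and nonincreasing, so both converge. With $Z_t=tx_t-(t-m+1)x_{t-m+1}$, expanding the squares gives
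$$G_t(p)-G_t(p')=2m\langle Z_t,p'-p\rangle+m(m-1)(\|p\|^2-\|p'\|^2).$$
Thus $\langle Z_t,p'-p\rangle$ has a limit $\ell$. Summing along each residue class modulo $m-1$ and dividing by $t$, we get $\langle x_t,p'-p\rangle\to\ell/(m-1)$. Therefore $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, so $p=p'$. ∎

**Theorem 4.3.** *For a $\kappa$-regular problem, Algorithm 2 under rule (II) satisfies*
$$\|x_t-p\|\le\kappa\sqrt{2m\Gamma_m}\,\Big(1-\frac1{4m^{3/2}\kappa}\Big)^t\qquad(t\ge m).$$

*Proof.* Regularity and (4.1) give $\|y_t\|\le\kappa\sqrt{mG_t}$, and hence $\|y_j\|\le2\kappa\sqrt{mG_t}$ for $t-m<j\le t$. Since $\rho\ge1-1/m$,
$$0\le a-1=\frac{(1-\rho)(1-\rho^{m-1})}{\rho+\rho^{m-1}}\le m(1-\rho)^2=\frac1{16m^2\kappa^2}.$$
Consequently $\Gamma_t\ge G_t-8(a-1)m^2\kappa^2G_t\ge G_t/2$. Lemma 4.1 gives $G_t\le2\Gamma_m$, and $x_t-p=\rho^ty_t$ completes the proof. ∎

## 5. Lower Bounds and Applications

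A *subspace problem* is an instance of (1.1) in which $A_i=I$, the sets $\mathcal Q_i=\mathcal C_i$ are linear subspaces, and $\Omega=\{0\}$, together with a starting point of norm one. All our examples have this form.

### 5.1. Lines on which inertia has no effect

**Theorem 5.1.** *Let $m\ge2s+2$ and $N\ge1$. There is a subspace problem consisting of $m$ lines in $\mathbb R^m$ on which the iterates of Algorithm 1 do not depend on the coefficients. For every choice of coefficients and $1\le t\le N$,*
$$\mathcal R(x_t)^2\ge\frac1{e(N+1)},\qquad \|x_t-w_t\|^2\ge\frac1{e(N+1)}.$$

*Proof.* Put $n=s+1$ and $z=\sqrt{N/(N+1)}$. Consider the $m$ arcs of $n$ consecutive residues in $\mathbb Z/m\mathbb Z$. Each residue lies in $n$ arcs. Since $n\le m/2$, the residues $i$ and $i+l$ lie together in $n-l$ arcs when $0\le l\le n$. So $2l$ arcs contain exactly one of them.

Choose unit vectors $u,u'\in\mathbb R^2$ with $\langle u,u'\rangle=\sqrt z$. Let $v_i$ be the tensor product with one factor for each arc, equal to $u$ if the arc contains $i$ and to $u'$ otherwise. Then
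$$\langle v_i,v_{i+l}\rangle=z^l\qquad(0\le l\le s+1).$$
We embed the span of these $m$ unit vectors in $\mathbb R^m$, and set $\mathcal C_i=\mathbb Rv_i$ and $x_0=v_0$.

We claim that $x_t=z^tv_t$ for all $t\ge0$. Suppose this holds before time $t$. Every $x_j$ with $\max\{0,t-s-1\}\le j<t$ then satisfies
$$\langle x_j,v_t\rangle=z^t,\qquad\langle x_j,v_{t-1}\rangle=z^{t-1}. \tag{5.1}$$
The affine combination $w_t$ also satisfies (5.1), so its projection onto $\mathcal C_t$ is $z^tv_t$. This proves the claim.

It follows that $\operatorname{dist}(x_t,\mathcal C_{t+1})^2=z^{2t}(1-z^2)$. The vector $v_{t-1}-zv_t$ has squared norm $1-z^2$, and by (5.1) its inner product with $w_t-x_t$ is $z^{t-1}(1-z^2)$. Thus $\|w_t-x_t\|^2\ge z^{2t-2}(1-z^2)$. Finally, $z^{2N}\ge1/e$ and $1-z^2=1/(N+1)$. ∎

Lerman and Zhang [11] have examples, for a single matrix, in which Anderson acceleration reproduces the unaccelerated iterates. There this results from the least-squares choice of coefficients. Here it holds for every choice.

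### 5.2. Fewer than m − 1 inertial steps

We identify $\mathbb C^b$ with $\mathbb R^{2b}$ and take the Hermitian product to be linear in its first argument. For a unit vector $v$, the orthogonal projection onto the real plane $\mathbb Cv$ is $x\mapsto\langle x,v\rangle v$. Put
$$\Sigma_b=\{\xi\ne0:\ |\arg\xi|\le\pi/b\}.$$
Sector-shaped regions are known to govern products of projections [2, 8, 10]. The next construction makes a sector persist when extrapolation is inserted between the individual projections.

**Lemma 5.2.** *Let $b\ge3$, $\xi\in\Sigma_b$ and $q=1/(1+\xi)$. Then $1-|q|^2\ge|1-q|>0$. Moreover, there are unit vectors $v_j=v_j(q)\in\mathbb C^b$, $j\ge0$, such that*
$$\mathbb Cv_{j+b}=\mathbb Cv_j,\qquad\langle v_j,v_{j+l}\rangle=q\quad(1\le l\le b-1).$$

*Proof.* Since $2\operatorname{Re}\xi\ge|\xi|$,
$$1-|q|^2=\frac{2\operatorname{Re}\xi+|\xi|^2}{|1+\xi|^2}\ge\frac{|\xi|}{|1+\xi|}=|1-q|.$$

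If $q$ is real, then $0<q<1$. The $b\times b$ matrix with diagonal entries $1$ and other entries $q$ is positive definite. Take vectors with this Gram matrix and repeat them periodically.

Otherwise, by conjugation, assume $\operatorname{Im}q>0$. Let $\psi=\arg q$ and $\phi=-\arg(1-q)$. These are two angles of the triangle with vertices $0,1,q$, and $\phi+\psi=|\arg\xi|\le\pi/b$. For $\nu=1,\dots,b$ put
$$\chi_\nu=\frac{\nu\pi-\psi}b\in[\phi,\pi),\qquad\zeta_\nu=e^{2\mathrm i\chi_\nu},\qquad\mu_\nu=\frac1b\Big(1+q\sum_{l=1}^{b-1}\zeta_\nu^l\Big).$$
The $\zeta_\nu$ are the $b$ roots of $\zeta^b=\bar q/q$. Summing the geometric series gives
$$b\mu_\nu=\frac{(1-\bar q)-(1-q)\zeta_\nu}{1-\zeta_\nu}=|1-q|\,\frac{\sin(\chi_\nu-\phi)}{\sin\chi_\nu}\ge0 .$$
Also $\sum_\nu\zeta_\nu^l=0$ for $0<|l|<b$. Hence $\sum_\nu\mu_\nu=1$ and $\sum_\nu\mu_\nu\zeta_\nu^{-l}=q$ for $1\le l<b$. The vectors $v_j=(\sqrt{\mu_\nu}\,\zeta_\nu^{\,j})_{\nu=1}^b$ have the required properties. ∎

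The first half of the next proof is an explicit case of Szegő's Markov inequality at a corner [18].

**Lemma 5.3.** *Let $0\le\gamma\le\pi/3$, $\alpha=2-2\gamma/\pi$ and $N\ge1$. There are points $q_0,\dots,q_N$ on the arc $\mathcal A=\{1/(1+ue^{\mathrm i\gamma}):u>0\}$, and weights $\lambda_n\ge0$ with sum one, such that*
$$\sum_{n=0}^N\lambda_n|1-q_n|\,|f(q_n)|^2\ge c_N:=\tfrac18(2N+2)^{-\alpha}$$
*for every real polynomial $f$ with $\deg f\le N$ and $f(1)=1$.*

*Proof.* Fix such an $f$. Let $M=\sup_{q\in\mathcal A}|1-q||f(q)|^2$, and put $g(\xi)=(1-q)f(q)^2$ with $q=1/(1+\xi)$. On the Riemann sphere, $g$ has a single pole, at $-1$, of order at most $L=2N+1$. Also $g'(0)=1$.

Since $f$ is real, $|g|\le M$ on both rays $\arg\xi=\pm\gamma$. The maximum principle extends this bound to the sector $|\arg\xi|\le\gamma$.

The map $\omega\mapsto-\omega^\alpha$ takes the right half-plane onto the complement of the closed sector. The function
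$$g(-\omega^\alpha)\Big(\frac{1-\omega}{1+\omega}\Big)^L$$
is holomorphic in the half-plane and continuous on its closure, including infinity. Its modulus is at most $M$ on the imaginary axis, and hence throughout the half-plane. Taking $|\omega|=1/(L+1)$, we obtain
$$|g(\xi)|\le M(1+2/L)^L\le e^2M$$
on the whole circle $|\xi|=(L+1)^{-\alpha}$. Cauchy's estimate gives $1\le e^2M(L+1)^\alpha$, so $M>c_N$.

The admissible polynomials form a real affine space of dimension $N$. We have shown that its closed convex subsets
$$\{f:\ |1-q||f(q)|^2\le c_N\},\qquad q\in\mathcal A,$$
have empty intersection. Any $N+1$ of them with distinct $q$ have bounded intersection, by interpolation. By compactness and Helly's theorem, some $N+1$ of them, given by $q_0,\dots,q_N$, already have empty intersection.

Therefore the convex set
$$\{y\in\mathbb R^{N+1}:\ \text{for some admissible } f,\ \ y_n\ge|1-q_n||f(q_n)|^2\text{ for all }n\}$$
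is disjoint from $\{y:y_n\le c_N\text{ for all }n\}$. A separating functional must have nonnegative coefficients. Normalizing them gives the weights. ∎

**Theorem 5.4.** *Let $N\ge1$.*

(i) *Suppose $s+2\le m\le2s+1$, and let $b=\lceil m/(m-s-1)\rceil$. There is a subspace problem in $\mathbb R^{2b(N+1)}$ on which Algorithm 1, with any coefficients, satisfies*
$$\min_{t\le N}\mathcal R(x_t)^2\ge\tfrac18(2N+2)^{-2+2/b}.$$

(ii) *For all $m\ge2$ and $s\ge0$, there is a subspace problem on which, with any coefficients, this minimum is at least $\frac18(2N+2)^{-2}$.*

*Proof.* (i) Put $d=m-s-1$. Then $1\le d<m/2$, so $b\ge3$. Writing $t=Km+i$ with $K\in\mathbb Z$ and $1\le i\le m$, define
$$\beta(t)=Kb+\lceil i/d\rceil.$$
Thus $\beta(0)=0$ and $\beta(t+m)=\beta(t)+b$. The level sets of $\beta$ are blocks of at most $d$ consecutive integers, and any $b$ consecutive blocks contain exactly $m$ integers.

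If $\beta(t)-\beta(j)\ge b$, then $b-1$ consecutive blocks lie strictly between $j$ and $t$. This forces $t-j\ge m-d+1=s+2$. Hence
$$0\le\beta(t)-\beta(j)\le b-1\qquad\text{whenever } 1\le t-j\le s+1. \tag{5.2}$$

Take $q_n,\lambda_n$ from Lemma 5.3 with $\gamma=\pi/b$. Using Lemma 5.2, set
$$\mathcal C_t=\bigoplus_{n=0}^N\mathbb C\,v_{\beta(t)}(q_n),\qquad x_0=\big(\sqrt{\lambda_n}\,v_0(q_n)\big)_n.$$
These subspaces have period $m$. They intersect in $\{0\}$ because every $|q_n|<1$.

We show by induction that
$$x_t=\big(\sqrt{\lambda_n}\,f_t(q_n)\,v_{\beta(t)}(q_n)\big)_n, \tag{5.3}$$
where $f_t$ is a real polynomial with $\deg f_t\le t$ and $f_t(1)=1$. Start with $f_0=1$. Write $w_t=\sum_jc_jx_j$, where $\max\{0,t-s-1\}\le j<t$ and $\sum_jc_j=1$. By (5.2), projecting onto $\mathcal C_t$ gives (5.3) with
$$f_t(q)=\sum_{\beta(j)=\beta(t)}c_jf_j(q)+q\sum_{\beta(j)<\beta(t)}c_jf_j(q).$$
This uses only that the $c_j$ are real numbers with sum one, however they were selected.

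Measuring the distance to the subspace of the next block, we obtain for $t\le N$
$$\mathcal R(x_t)^2\ge\sum_n\lambda_n(1-|q_n|^2)|f_t(q_n)|^2\ge c_N,$$
by Lemmas 5.2 and 5.3.

(ii) Take $\gamma=0$, so that $0<q_n<1$. Choose unit vectors $u_n,u_n'\in\mathbb R^2$ with inner product $q_n$. Put $\mathcal C_1=\bigoplus_n\mathbb Ru_n'$, $\mathcal C_2=\dots=\mathcal C_m=\bigoplus_n\mathbb Ru_n$ and $x_0=(\sqrt{\lambda_n}u_n)_n$. Projecting any earlier iterate multiplies its $n$th scalar coefficient by $1$ or by $q_n$. So the induction and the final estimate above apply for every $s$. ∎

Part (ii) is the classical Chebyshev barrier (compare [14]). We include it to show that the exponent in Theorem 4.2 is optimal. Theorems 4.2, 5.1 and 5.4(i) now give the main result.

**Corollary 5.5.** *Fix $m\ge2$ and $s\ge0$. The following are equivalent.*

(a) *$s\ge m-1$.*

(b) *There are a constant $K$ and a rule for the coefficients in Algorithm 1 such that*
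$$\min_{t\le N}\mathcal R(x_t)^2\le K\operatorname{dist}(x_0,\Omega)^2/N^2$$
*for all $N\ge m$, all consistent problems (1.1) in all dimensions, and all $x_0$.*

### 5.3. Constant coefficients

For constant coefficients, as used in [1], there is no intermediate regime.

**Theorem 5.6.** *For every $m\ge3$ there is a constant $K_m$ with the following property. Let $s\le m-2$, let $\kappa\ge K_m$, and fix any constant coefficients in Algorithm 1, possibly depending on $\kappa$. Then there is a $\kappa$-regular subspace problem in $\mathbb R^{2m}$ on which*
$$\limsup_{t\to\infty}\|x_t\|^{1/t}\ge1-K_m/\kappa^2.$$

*Proof.* Write $w_t=\sum_{l=1}^{s+1}c_lx_{t-l}$ and $\Phi(\zeta)=\sum_lc_l\zeta^l-1$. Then $\deg\Phi\le m-1$, $\Phi(0)=-1$ and $\Phi(1)=0$.

We claim that there is $c\in(0,1]$, depending only on $m$, such that each such polynomial satisfies at least one of the following:

(A) $|\Phi'(1)|\ge c$;

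(B) some $\zeta$ with $|\zeta|<1$ has $\Phi(\zeta)\in\Sigma_m$ and $|\Phi(\zeta)|\ge c$.

Otherwise, let $\Phi_n$ violate both with $c=1/n$. Divide $\Phi_n$ by the largest modulus of its coefficients, which is at least one. A subsequence converges to a polynomial $\Psi\ne0$ with $\Psi(1)=\Psi'(1)=0$. So $\Psi(1-u)=\Psi_0u^j(1+O(u))$ with $j\ge2$ and $\Psi_0\ne0$.

As $\arg u$ ranges over $(-\pi/2,\pi/2)$, the argument of $\Psi_0u^j$ takes all values modulo $2\pi$ with at most one exception. A suitable small $u$ therefore gives a point $\zeta=1-u$ of the open unit disc with $\Psi(\zeta)$ interior to $\Sigma_m$. For large $n$ in the subsequence, $\Phi_n(\zeta)\in\Sigma_m$ and $|\Phi_n(\zeta)|\ge|\Psi(\zeta)|/2\ge1/n$. This contradiction proves the claim.

Put $K_m=8m/c$ and $\varepsilon=8/\kappa^2\le c$. In case (A), the logarithmic derivative of $\Phi-\varepsilon$ at $1$ has modulus at least $c/\varepsilon$. So $\Phi-\varepsilon$ has a root within $m\varepsilon/c$ of $1$. In either case we obtain $\zeta_0$ with
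$$\xi:=\Phi(\zeta_0)\in\Sigma_m,\qquad|\xi|\ge\varepsilon,\qquad|\zeta_0|\le1+K_m/\kappa^2.$$
In particular $\zeta_0\ne0,1$.

Apply Lemma 5.2 with $b=m$ and $q=1/(1+\xi)$. Set $\mathcal C_t=\mathbb Cv_t$ and $x_0=v_0$. Then $|1-q|\ge\varepsilon/2$, and so $1-|q|\ge\varepsilon/4$. The Gram matrix of $v_1,v_2$ has largest eigenvalue $1+|q|$. Hence
$$2\mathcal R(x)^2\ge2\|x\|^2-|\langle x,v_1\rangle|^2-|\langle x,v_2\rangle|^2\ge(1-|q|)\|x\|^2\ge\frac{2\|x\|^2}{\kappa^2},$$
and the problem is $\kappa$-regular.

Because $s+1\le m-1$, the iterates are $x_t=u_tv_t$, where $u_t=q\sum_lc_lu_{t-l}$ for $t\ge1$ and $u_j=1$ for $j\le0$. Solving this recurrence gives
$$\sum_{t\ge1}u_t\zeta^t=\frac{\zeta\,\Phi(\zeta)}{(1-\zeta)(\Phi(\zeta)-\xi)}.$$
The right side has a pole at $\zeta_0$. Thus $\limsup|u_t|^{1/t}\ge1/|\zeta_0|\ge1-K_m/\kappa^2$. ∎

By Lemma 2.3, the order $\kappa^{-2}$ in this theorem is attained without inertia.

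### 5.4. Application to two-step inertia

For $m=3$, rule (I) becomes
$$w_t=x_{t-1}-\frac1t(x_{t-1}-x_{t-2})+\frac{t-3}t(x_{t-2}-x_{t-3}).$$
This accelerates cyclic projections onto any three closed convex sets with a common point. It also covers the consistent problem $x\in\mathcal C_1\cap\mathcal C_2$, $Ax\in\bigcap_j\mathcal Q_j$ with finitely many $\mathcal Q_j$. There the conditions on $Ax$ are stacked into one rescaled constraint, which occupies the third place in the cycle.

Table 1 collects the results for $s=2$. Constants may depend on $m$.

**Table 1.** Best worst-case guarantees with two inertial steps

| Constraints | Order of $\min_{t\le N}\mathcal R(x_t)^2$, arbitrary coefficients | Linear factor on $\kappa$-regular problems, constant coefficients |
|---|---|---|
| $m=2,3$ | $N^{-2}$ | at most $1-c/\kappa$ |
| $m=4$ | between $N^{-3/2}$ and $N^{-1}$ | $1-\Theta(\kappa^{-2})$ |
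| $m=5$ | between $N^{-4/3}$ and $N^{-1}$ | $1-\Theta(\kappa^{-2})$ |
| $m\ge6$ | $N^{-1}$ | $1-\Theta(\kappa^{-2})$ |

**Discussion of Results.** The second inertial term does improve the attainable order. For three constraints, one inertial step cannot guarantee better than $N^{-4/3}$, while two give $N^{-2}$. Our coefficients tend to $(\theta,\delta)=(0,1)$, outside the range $\delta\le0$ used in [1].

The lower bounds apply to Algorithm 4 of [1] under cyclic control, that is, with all the weight on one set $\mathcal C_i$ at a time. They hold for every step size rule, since the gradient term vanishes in our examples. The upper bounds concern Algorithm 2, which needs bounds on the operator norms. We make no acceleration claim for the self-adaptive step of [1].

## 6. Conclusion

For a cyclic method with $m$ constraints, $m-1$ inertial steps are necessary and sufficient for the optimal dimension-free order $1/t^2$. With at most $m/2-1$ steps, inertia can leave the entire trajectory unchanged. With constant coefficients and $m\ge3$, fewer than $m-1$ steps never improve the worst-case order of dependence on $\kappa$. The exact exponent for varying coefficients when $s+2\le m\le2s+1$ remains open.
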